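# Harmonic random projections for polynomial programs

Claude

*Autonomous unpublished manuscript*

**Abstract** A random projection shrinks a mathematical program by confining its variables to a random subspace, and this can lower the optimal value considerably. We ask whether the loss is one of information, or a bias that can be removed. For polynomial programs over the unit ball we show that, up to a small additive error, it is a bias. Restrict $m$ polynomials of degree at most $k$ to a Gaussian subspace of dimension $O(k^2\varepsilon^{-2}\ln 2m)$, and keep their harmonic parts. With high probability, the resulting program reproduces the joint range of the objective and the constraints, in both directions, up to $\varepsilon$ times the Frobenius norms of the coefficients. No convexity is needed. Solutions are retrieved by second-order cone programming, and satisfy the constraints within this tolerance. The topology of the feasible sets is preserved within a tolerance of the same order. For small $\varepsilon$ and sufficiently many variables, the dimension is optimal among methods that estimate the $m$ maxima from restrictions to an instance-independent subspace. We also identify the bias as a Gaussian smoothing, and explain an empirical rescaling of projected quadratic programs.

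**Keywords** polynomial optimization · quadratic programming · dimension reduction · harmonic polynomials · Gordon's inequality

## 1 Introduction

This paper studies how much of a nonconvex program survives a Random Projection (RP) of its variables. Our formulation is

$$
\mathsf P_b\ \equiv\ \max\{f_1(x)\mid f_i(x)\le b_i\ \ (2\le i\le m),\ \ x\in B^n\},\tag{1}
$$

where $B^n$ is the Euclidean unit ball of $\mathbb R^n$. We write $f=(f_1,\dots,f_m)$, and $v(\cdot)$ for the optimal value, which is $-\infty$ for an infeasible problem.

A *form* of degree $j$ is a polynomial $h(x)=\langle T,x^{\otimes j}\rangle$ with $T$ a symmetric tensor. We set $\|h\|_F=\|T\|_F$. For a polynomial $g$ with homogeneous components $g^{(j)}$, we set $\|g\|_\Sigma=\sum_j\|g^{(j)}\|_F$. For example, $\|x^\top Qx+c^\top x\|_\Sigma=\|Q\|_F+\|c\|$. Unmarked norms are Euclidean. We work under three assumptions.

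1. Each $f_i$ is a polynomial of degree at most $k$, where $k\ge1$.
2. Each $f_i$ satisfies $\|f_i\|_\Sigma\le1$.
3. The RP is a $d\times n$ matrix $P$, with $d\le n$, whose entries are independent centered Gaussians of variance $1/d$.

Assumption 2 only fixes the unit in which errors are measured. Likewise, a ball of another radius is handled by rescaling $x$.

D'Ambrosio, Liberti, Poirion and Vu [5] reduce a linearly constrained Quadratic Program (QP) by substituting $x=P^\top u$. Their bounds on the resulting loss involve the Frobenius norm of the Hessian, together with either the inradius of the polytope or a dual solution. In their experiments the loss is substantial. They observe that multiplying the quadratic term by $d/n$ often reduces it, and they leave the reason open.

This suggests a question. *Do the restrictions $f_i(P^\top u)$ determine the original program, even when they have the wrong optimum? If so, how small can $d$ be?* Our answer has four parts.

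- On the unit sphere, restricting a smooth map to the random subspace has the effect of convolving it with a Gaussian. The error is controlled by a Gaussian width of its gradients (Thm. 1).
- For polynomials, taking harmonic parts undoes this effect. If $d\ge Ck^2\varepsilon^{-2}\ln(2m/\delta)$, then with probability at least $1-\delta$ the corrected program and Eq. (1) have the same joint range up to $\varepsilon$ (Thm. 2).
- Continuous maps, defined by convex programs, carry solutions in both directions. They are homotopy inverses up to a tolerance $2\varepsilon$ in the function values (Thm. 3).
- For small $\varepsilon,\delta$ and large $n$, estimating all $m$ maxima from restrictions to an instance-independent subspace requires a dimension of the same order (Thm. 4).

Several earlier results are close to ours. Fuji, Poirion and Takeda [7] show that $PQP^\top$ concentrates around $(\operatorname{tr}Q/d)I$, and use this to convexify the projected QP. Swartworth and Woodruff [16] subtract the trace from $PQP^\top$, and recover the eigenvalues of $Q$ within $\varepsilon\|Q\|_F$ for $d=O(\varepsilon^{-2})$. For a single quadratic form, our correction and our bound on the optimal value are theirs. Barvinok [2] approximates the maximum of a form on the sphere from a random restriction. His error is multiplicative, but the form must be a nonnegative combination of products of positively correlated linear forms. Bei and Wu [3] obtain Frobenius-type bounds for a different reduction: they subsample the variables of one multilinear objective over a product domain, and their constant is exponential in the degree. To our knowledge, no earlier two-sided RP guarantee covers arbitrary polynomials of degree $k\ge3$, or gives the optimal dependence on $k$.

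We also borrow several ideas. The substitution $x=P^\top u/\|u\|$ is used in [8] to preserve correlations of polynomials on Gaussian space. The minimax step in Lemma 2 comes from terminal embeddings [11,12]. Lemma 1 is an application of Gordon's inequality [9], whose use for nonconvex functions is known in statistics [18]. With an unspecified constant radius, that lemma would also follow from Schechtman's increment argument [15]. The width in Thm. 1 is a local version of Eldan's gradient complexity [6].

Sect. 2 introduces the corrected problem and the retrieval maps. Sect. 3 contains the probabilistic lemmata, and Sect. 4 the main theorems. Sect. 5 returns to QPs.

## 2 The projected problem

### 2.1 The harmonic projection

Every form $h$ on $\mathbb R^d$ splits uniquely as

$$
h=Hh+\|u\|^2r,
$$

where $Hh$ is a form with zero Laplacian and $r$ is a form whose degree is smaller by two [1, Ch. 5]. The splitting is orthogonal for the Frobenius inner product, because the Laplacian is, up to a scalar, the adjoint of multiplication by $\|u\|^2$. We extend $H$ linearly to all polynomials, and define

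$$
\hat f_i=H(f_i\circ P^\top).
$$

The *harmonically projected problem* is

$$
\mathsf{HP}_b\ \equiv\ \max\{\hat f_1(u)\mid \hat f_i(u)\le b_i\ \ (2\le i\le m),\ \ u\in B^d\}.\tag{2}
$$

A linear function $c^\top x$ becomes $(Pc)^\top u$, as usual. A quadratic form $x^\top Qx$ becomes $u^\top\hat Qu$, where

$$
\bar Q=PQP^\top,\qquad \hat Q=\bar Q-\frac{\operatorname{tr}\bar Q}{d}I_d.
$$

The correction uses only the restricted polynomial. In particular, $\hat f_i$ can be computed by interpolation from $\binom{d+k}{k}$ evaluations of $f_i$, a number that does not depend on $n$.

### 2.2 Solution retrieval

The point $P^\top u$ is not a suitable solution of Eq. (1), since its norm is typically about $\sqrt{n/d}\,\|u\|$. We look instead for a short vector that the polynomials can hardly distinguish from it. Let $\partial_y$ denote the derivative in the direction $y$, and define the seminorm

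$$
N(y)=2\max_{i\le m}\|\partial_yf_i\|_\Sigma .\tag{3}
$$

Let $\rho=1+\frac1{2k}$, so that $\rho^k\le2$. A polynomial $g$ of degree at most $k$ is bounded by $2\|g\|_\Sigma$ on $\rho B^n$. Integrating along a segment, and using Assumption 2, we get

$$
\|f(x)-f(x')\|_\infty\le N(x-x')\quad(x,x'\in\rho B^n),\qquad N(y)\le2k\|y\|\quad (y\in\mathbb R^n).\tag{4}
$$

Given a tolerance $\varepsilon$, the retrieval map and its counterpart are

$$
\begin{aligned}
\psi(u)&=\arg\min_x\{\|x\|\mid N(x-P^\top u)\le\varepsilon\|u\|/2\},\\
\varphi(x)&=\arg\min_u\{\|u\|\mid N(x-P^\top u)\le\varepsilon\|x\|/2\}.
\end{aligned}\tag{5}
$$

Both are second-order cone programs, whether or not Eq. (1) is convex. Thm. 2 shows that, with high probability, they are feasible for all arguments.

## 3 Basic properties of random projections

Throughout, $z\in\mathbb R^n$ has independent centered Gaussian entries of variance $1/d$. This is the law of $P^\top u$ for each fixed $u$ on the unit sphere $S^{d-1}$. For a random vector or form, $\|\cdot\|_{L^p}$ is the $L^p$ norm of its Euclidean or Frobenius norm. The symbols $C,C_0,C_1,\dots$ denote universal constants. We use five standard facts.

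**(F1) Concentration** [10,17]. An $L$-Lipschitz function of independent centered Gaussians of variance $1/d$ exceeds its mean, or its median, by $Ls$ with probability at most $e^{-ds^2/2}$.

**(F2) Gordon's inequality** [9]. Let $X_{\alpha t},Y_{\alpha t}$ be finite centered Gaussian arrays. Suppose that $\mathbb E X_{\alpha t}X_{\alpha't'}\ge\mathbb EY_{\alpha t}Y_{\alpha't'}$ for all indices, with equality when $\alpha=\alpha'$. Then, for any constants $\lambda_{\alpha t}$, the variable $\min_\alpha\max_t(X_{\alpha t}-\lambda_{\alpha t})$ stochastically dominates $\min_\alpha\max_t(Y_{\alpha t}-\lambda_{\alpha t})$.

**(F3) The Maurey–Pisier inequality** [14, Thm. 2.2]. Let $\xi,\xi'$ be independent centered Gaussian vectors with the same law. Let $\Phi$ be a locally Lipschitz map into a finite-dimensional normed space, with $\Phi(\xi)$ integrable. Then, for $p\ge1$,

$$
\mathbb E\|\Phi(\xi)-\mathbb E\Phi(\xi)\|^p\le(\pi/2)^p\,\mathbb E\|D\Phi(\xi)\xi'\|^p.
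$$

For real $\Phi$, $\xi=P$ and $p\ge2$, this gives $\|\Phi\|_{L^p}\le|\mathbb E\Phi|+2\sqrt{p/d}\,\|\nabla\Phi\|_{L^p}$.

**(F4) Hypercontractivity** [10, Ch. 5]. A polynomial $X$ of degree at most $j$ in Gaussian variables satisfies $\|X\|_{L^p}\le p^{j/2}\|X\|_{L^2}$ for $p\ge2$. By Minkowski's inequality, this extends to vector-valued $X$.

**(F5) Matrix deviation** [17, Thm. 9.1.1]. For a bounded symmetric set $K\subset\mathbb R^n$,

$$
\mathbb E\sup_{t\in K}\big|\|Pt\|-\|t\|\big|\le C_0\,\mathbb E\sup_{t\in K}\langle t,z\rangle.
$$

Our first lemma says that *every* point of $P^\top S^{d-1}$ is a typical value of $z$ plus a vector of length at most about one. The radius matters: a radius of $2$ would cost a factor $2^k$ later.

**Lemma 1** *Let $\mathcal A\subset\mathbb R^n$ be closed, with $\mathrm{Prob}[z\in\mathcal A]\ge1/2$, and let $s>0$. With probability at least $1-4e^{-ds^2/8}$, every $u\in S^{d-1}$ admits a decomposition*

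$$
P^\top u=a+w,\qquad a\in\mathcal A,\quad\|w\|\le1+s.
$$

*Proof* Let $D=\{y\mid\operatorname{dist}(y,\mathcal A)\ge1+s\}$, which we may assume nonempty. It suffices to bound the probability that $P^\top S^{d-1}$ meets $D$.

Take $\gamma\in\mathbb R$ and $\zeta\in\mathbb R^d$ with independent centered Gaussian entries of variance $1/d$, independent of $P$ and $z$. For $\alpha=(u,y)\in S^{d-1}\times D$ and $t\in S^{n-1}$, set

$$
X_{\alpha t}=\langle t,P^\top u\rangle+\gamma,\qquad Y_{\alpha t}=\langle t,z\rangle+\langle u,\zeta\rangle,\qquad\lambda_{\alpha t}=\langle t,y\rangle.
$$

The difference of the covariances is $(1-\langle t,t'\rangle)(1-\langle u,u'\rangle)/d$. It is nonnegative, and it vanishes when $\alpha=\alpha'$. Apply (F2) to finite index sets, and let them increase to dense sets, first in $t$ and then in $\alpha$. It follows that $\operatorname{dist}(P^\top S^{d-1},D)+\gamma$ stochastically dominates $\operatorname{dist}(z,D)-\|\zeta\|$. Since $\gamma\le0$ with probability $1/2$,

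$$
\mathrm{Prob}[P^\top S^{d-1}\cap D\ne\emptyset]\le2\,\mathrm{Prob}[\operatorname{dist}(z,D)\le\|\zeta\|].
$$

We have $\operatorname{dist}(z,D)\ge1+s-\operatorname{dist}(z,\mathcal A)$. So the last event implies $\operatorname{dist}(z,\mathcal A)\ge s/2$ or $\|\zeta\|\ge1+s/2$. The distance has median zero and $\mathbb E\|\zeta\|\le1$. By (F1), each alternative has probability at most $e^{-ds^2/8}$. □

**Lemma 2** *Let $N$ be any seminorm on $\mathbb R^n$ with $N\le L\|\cdot\|$. Let $s>0$ and $E=C_1(\mathbb EN(z)+Ls)$. With probability at least $1-2e^{-ds^2/2}$, for every $x\in\mathbb R^n$ there is $u\in\mathbb R^d$ such that*

$$
\|u\|=\|x\|,\qquad N(x-P^\top u)\le E\|x\|,
$$

*and for every $u\in\mathbb R^d$ there is $x\in\mathbb R^n$ with the same two properties.*

*Proof* Write $N(y)=\max_{t\in K}\langle t,y\rangle$, where $K\subset LB^n$ is compact, convex and symmetric. Let $\mu=\mathbb EN(z)$ and $\theta=\max_{t\in K}|\|Pt\|-\|t\||$. By (F5) and (F1), with the stated probability,

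$$
\theta\le C_0\mu+Ls,\qquad N(P^\top e_1)\le\mu+Ls.
$$

The minimax theorem gives

$$
\min_{\|u\|\le\|x\|}N(x-P^\top u)=\max_{t\in K}\big(\langle t,x\rangle-\|x\|\|Pt\|\big)\le\theta\|x\|,
$$

$$
\min_{\|x\|\le\|u\|}N(P^\top u-x)=\max_{t\in K}\big(\langle Pt,u\rangle-\|u\|\|t\|\big)\le\theta\|u\|.
$$

It remains to make the norms equal. In the first case, add $\lambda e_1$ to the minimizer, for a suitable $|\lambda|\le\|x\|$. In the second, add $\lambda e$ for a suitable $|\lambda|\le\|u\|$, where $e$ minimizes $N$ on $S^{n-1}$. We have $N(e)\le2\mu$, because $N(e)\,\mathbb E\|z\|\le\mu$ and $\mathbb E\|z\|\ge\sqrt{2n/(\pi d)}\ge1/2$. □

To analyze harmonic parts, we compare them with Wick polynomials. On polynomials in $\mathbb R^n$, define $W_s=\exp(-s\Delta/(2d))$, where $\Delta$ is the Laplacian, and let $W=W_1$. The series is finite, and $W_s$ commutes with translations and derivatives. For a form $h$ of degree $j$, let

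$$
\bar h(u)=(W_{\|u\|^2}h)(P^\top u)=\sum_{l\ge0}\frac1{l!}\Big(-\frac{\|u\|^2}{2d}\Big)^l(\Delta^lh)(P^\top u).
$$

This is a form of degree $j$ on $\mathbb R^d$. It differs from $h\circ P^\top$ by a multiple of $\|u\|^2$, so $H\bar h=\hat h$. We claim that

$$
\mathbb E\,\bar h(u)\bar h(u')=j!\,d^{-j}\|h\|_F^2\langle u,u'\rangle^j.\tag{6}
$$

Indeed, for $h_j=\langle a,\cdot\rangle^j$ we have

$$
\sum_j\bar h_j(u)/j!=\exp\big(\langle Pa,u\rangle-\|a\|^2\|u\|^2/(2d)\big).
$$

The product of this expression with the one for $(a',u')$ has expectation $\exp(\langle a,a'\rangle\langle u,u'\rangle/d)$. Comparing terms gives the bilinear version of Eq. (6) for powers of linear forms, and these span all forms of degree $j$.

For vector-valued forms, all operations act componentwise and squared norms are summed. In the next two lemmata,

$$
p\ge2,\qquad\eta=\sqrt{p/d}\le\frac1{8k},
$$

and $h$ is a real form on $\mathbb R^n$ of degree $j$, with $1\le j\le k$.

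**Lemma 3** *We have $\|\partial_zh\|_{L^p}\le j\eta\|h\|_F$ and*

$$
\Big\|\max_{\|w\|\le\rho}|Wh(z+w)-h(w)|\Big\|_{L^p}\le3j\eta\|h\|_F.
$$

*Proof* Let $T_l(y)$ be the tensor of $h$ with $y$ inserted in $l$ of its slots. As a function of $y$, this is a vector-valued form of degree $l$ and Frobenius norm $\|h\|_F$. By Eq. (6) with $u=u'=e_1$, and by (F4),

$$
\|WT_l(z)\|_{L^p}\le\sqrt{l!}\,\eta^l\|h\|_F.
$$

The case $l=1$ gives the first claim, since $WT_1=T_1$ and $\partial_zh$ has tensor $jT_1(z)$.

For the second claim, expand $h(y+w)$ binomially and apply $W$ in the variable $y$:

$$
Wh(y+w)-h(w)=\sum_{l=1}^j\binom jl\langle WT_l(y),w^{\otimes(j-l)}\rangle.
$$

Since $\binom jl\sqrt{l!}\le j^l$ and $\rho^j\le2$, the required norm is at most $2\sum_{l\ge1}(j\eta)^l\|h\|_F\le3j\eta\|h\|_F$. □

**Lemma 4** *We have $\|\bar h-\hat h\|_{L^p}\le6j\eta\|h\|_F$.*

*Proof* We allow $h$ to be vector-valued, and begin with second moments. Evaluation at $u$ is the Frobenius inner product with $\langle u,\cdot\rangle^j$. So Eq. (6) says that the second-moment operator of each component of $\bar h$ is a multiple of the identity. For any orthogonal projection $\Pi$ on the forms of degree $j$ in $d$ variables, we obtain

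$$
\mathbb E\|\Pi\bar h\|_F^2=j!\,d^{-j}\operatorname{rank}(\Pi)\,\|h\|_F^2.\tag{7}
$$

The identity has rank $\binom{d+j-1}{j}$. The projection $I-H$ has rank $\binom{d+j-3}{j-2}$ if $j\ge2$, and is zero if $j=1$. Since $\prod_{l<j}(1+l/d)\le e^{j^2/(2d)}\le9/4$, we get

$$
\|\bar h\|_{L^2}\le\tfrac32\|h\|_F,\qquad\|\bar h-\hat h\|_{L^2}\le\tfrac32\,\frac jd\,\|h\|_F.\tag{8}
$$

Next we differentiate with respect to $P$. By definition, $\partial\bar h/\partial P_{\alpha\beta}=u_\alpha\overline{\partial_\beta h}$. For a fixed form $r$ of degree $j$ with $\|r\|_F=1$, we have

$$
\langle r,u_\alpha\overline{\partial_\beta h}\rangle=\tfrac1j\langle\partial_\alpha r,\overline{\partial_\beta h}\rangle,\qquad\sum_\alpha\|\partial_\alpha r\|_F^2=j^2.
$$

By Cauchy–Schwarz, the gradient of $P\mapsto\langle r,\bar h\rangle$ has norm at most $\|\overline{\nabla h}\|_F$. Hence the same bound holds almost everywhere for the gradient of $P\mapsto\|\Pi\bar h\|_F$. Now (F3) gives

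$$
\|\Pi\bar h\|_{L^p}\le\|\Pi\bar h\|_{L^2}+2\eta\|\overline{\nabla h}\|_{L^p}.\tag{9}
$$

Here $\nabla h$ is a vector-valued form of degree $j-1$, with $\|\nabla h\|_F=j\|h\|_F$.

We show by induction on the degree that $\|\bar h\|_{L^p}\le2\|h\|_F$. This is clear in degree zero. In degree $j$, Eq. (8) and Eq. (9) with $\Pi=I$ give the bound $(3/2+4j\eta)\|h\|_F\le2\|h\|_F$.

Finally, Eq. (9) with $\Pi=I-H$ gives $\|\bar h-\hat h\|_{L^p}\le(3j/(2d)+4j\eta)\|h\|_F$. The result follows from $1/d\le\eta$. □

## 4 Approximate optimality

We first determine what an uncorrected RP does. Let $g:\mathbb R^n\to\mathbb R^m$ be continuously differentiable, with gradients of at most polynomial growth. Let $z'$ be an independent copy of $z$, and set

$$
\tilde g(x)=\mathbb E\,g(x+z),\qquad
\omega=\mathbb E\max_{i\le m,\ \|x\|\le2}|\langle\nabla g_i(x+z),z'\rangle|,\qquad
L=\max_{i\le m,\ \|x\|\le2}\|\nabla\tilde g_i(x)\|.
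$$

Thus $\omega\sqrt d$ is the mean Gaussian width of the gradients, and their negatives, on a ball around $z$. Hausdorff distances are taken in the $\ell_\infty$ norm.

**Theorem 1** *Let $\delta\in(0,1)$ and $8\ln(8/\delta)\le d\le n$. With probability at least $1-\delta$, the Hausdorff distance between $g(P^\top S^{d-1})$ and $\tilde g(S^{n-1})$ is at most*

$$
C_2\big(\omega+L\sqrt{\ln(4/\delta)/d}\big).
$$

*Proof* Define

$$
N_g(y)=\max_{i\le m,\ \|x\|\le2}|\langle\nabla\tilde g_i(x),y\rangle|,\qquad Z_g(y)=\max_{\|x\|\le2}\|g(x+y)-\tilde g(x)\|_\infty.
$$

Jensen's inequality gives $\mathbb EN_g(z)\le\omega$. Applying (F3) to finitely many points $x$ and passing to the limit gives $\mathbb EZ_g(z)\le\pi\omega/2$. By Markov's inequality, the closed set $\mathcal A=\{Z_g+N_g\le6\omega\}$ contains $z$ with probability at least $1/2$.

Apply Lemma 1 with $s=1$. With probability at least $1-\delta/2$, each unit vector $u$ satisfies $P^\top u=a+w$ with $a\in\mathcal A$ and $\|w\|\le2$. For every unit vector $x$,

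$$
\|g(P^\top u)-\tilde g(x)\|_\infty\le Z_g(a)+N_g(w-x)\le6\omega+N_g(x-P^\top u).
$$

Conclude by Lemma 2 for $N_g$, with $s=\sqrt{2\ln(4/\delta)/d}$. □

For $g(x)=x^\top Qx+c^\top x$, we have $\omega\le(6\|Q\|_F+\|c\|)/\sqrt d$ and $\tilde g=g+\operatorname{tr}Q/d$. The bias $\operatorname{tr}Q/d$ can be far larger than the error. For polynomials, the operator $W$ inverts the smoothing, and Lemma 4 lets us imitate $W$ using the projected data alone. This leads to our main result.

**Theorem 2** *There is a universal constant $C$ with the following property. Let Assumptions 1–3 hold, let $\varepsilon,\delta\in(0,1)$, and suppose that*

$$
d\ge C\,\frac{k^2\ln(2m/\delta)}{\varepsilon^2}.\tag{10}
$$

*Then, with probability at least $1-\delta$, both of the following statements hold, with $N$ as in Eq. (3).*

*(a) For all $x\in B^n$ and $u\in B^d$,*

$$
\|f(x)-\hat f(u)\|_\infty\le N(x-P^\top u)+\varepsilon/2.
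$$

*(b) For every $x\in\mathbb R^n$ there is $u\in\mathbb R^d$ with $\|u\|=\|x\|$ and $N(x-P^\top u)\le\varepsilon\|x\|/4$. For every $u$ there is $x$ with the same two properties.*

*In particular, $f(B^n)$ and $\hat f(B^d)$ are within Hausdorff distance $\varepsilon$, and so are $f(S^{n-1})$ and $\hat f(S^{d-1})$.*

*Proof* Let $p=\ln(8m/\delta)$ and $\eta=\sqrt{p/d}$. Then $p\ge2$ and $m^{1/p}\le e$. By Eq. (10), we can make $k\eta/\varepsilon$ smaller than any prescribed universal constant. In particular, we may assume $k\eta\le1/8$. Define

$$
Z(y)=\max_{i\le m}\sum_{j=1}^k\max_{\|w\|\le\rho}\big|Wf_i^{(j)}(y+w)-f_i^{(j)}(w)\big|.
$$

The expected maximum of $m$ nonnegative variables is at most $m^{1/p}$ times their largest $L^p$ norm. Lemma 3 and Assumption 2 therefore give

$$
\mathbb EZ(z)\le9k\eta,\qquad\mathbb EN(z)\le6k\eta.
$$

So the closed set $\mathcal A=\{Z+N\le30k\eta\}$ contains $z$ with probability at least $1/2$. Let $\bar f_i=\sum_{j=0}^k\overline{f_i^{(j)}}$. We consider three events.

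1. The conclusion of Lemma 1 holds for $\mathcal A$ and $s=1/(2k)$. Since $d\ge64k^2p$, this fails with probability at most $4e^{-2p}$.
2. We have $\|\bar f_i-\hat f_i\|_\Sigma\le6ek\eta\le17k\eta$ for all $i$. By Lemma 4 and Markov's inequality for $p$-th moments, this fails with probability at most $me^{-p}=\delta/8$.
3. The conclusion of Lemma 2 holds for $N$, $L=2k$ and $s=2\eta$, so that $E\le10C_1k\eta$. This fails with probability at most $2e^{-2p}$.

All three events occur with probability at least $1-\delta$. The third gives (b) when $C$ is large enough.

To prove (a), write $u=ru'$ with $r\in[0,1]$ and $\|u'\|=1$. By the first event, $P^\top u'=a+w$ with $a\in\mathcal A$ and $\|w\|\le\rho$. By homogeneity,

$$
|\bar f_i(u)-f_i(rw)|\le\sum_{j=1}^kr^j\big|Wf_i^{(j)}(a+w)-f_i^{(j)}(w)\big|\le Z(a).
$$

Since $rw=P^\top u-ra$, Eq. (4) gives

$$
|f_i(rw)-f_i(x)|\le N(x-P^\top u)+N(a).
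$$

Adding these two bounds and using the second event, we obtain

$$
|\hat f_i(u)-f_i(x)|\le N(x-P^\top u)+47k\eta.
$$

This is (a) when $C$ is large enough. □

For $m=1$, Thm. 2 estimates the spectral norm of any symmetric tensor $T$ of order $k$ within $\varepsilon\|T\|_F$, with constant probability. It does so from a restriction to $O(k^2/\varepsilon^2)$ dimensions.

Call $x\in B^n$ and $u\in B^d$ *matched* if $N(x-P^\top u)\le\varepsilon/2$. By (a), matched points satisfy $\|f(x)-\hat f(u)\|_\infty\le\varepsilon$. By (b), the maps in Eq. (5) are well defined and do not increase norms. They therefore send each point of one unit ball to a matched point of the other. Below, $b\pm\varepsilon$ is understood componentwise.

**Corollary 1** *On the event of Thm. 2, simultaneously for all $b$,*

$$
v(\mathsf P_{b-\varepsilon})-\varepsilon\le v(\mathsf{HP}_b)\le v(\mathsf P_{b+\varepsilon})+\varepsilon.
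$$

*If $u$ is optimal for $\mathsf{HP}_b$, then $\psi(u)$ is feasible for $\mathsf P_{b+\varepsilon}$, and $f_1(\psi(u))\ge v(\mathsf P_{b-\varepsilon})-2\varepsilon$.*

*Proof* Apply $\varphi$ to an optimum of $\mathsf P_{b-\varepsilon}$, and $\psi$ to an optimum of $\mathsf{HP}_b$, whenever these problems are feasible. Each application changes every function value by at most $\varepsilon$. □

Exact feasibility can be obtained when $f_2,\dots,f_m$ are convex and some $x_0\in B^n$ satisfies all their constraints with slack $r\ge2\varepsilon$. Move an optimum of $\mathsf P_b$ a fraction $2\varepsilon/r$ of the way towards $x_0$. Since $f_1$ is $k$-Lipschitz on $B^n$, this shows that $v(\mathsf P_{b-2\varepsilon})\ge v(\mathsf P_b)-4k\varepsilon/r$. Solving $\mathsf{HP}_{b-\varepsilon}$ and applying $\psi$ then gives a feasible point of $\mathsf P_b$ whose value is within $2\varepsilon+4k\varepsilon/r$ of the optimum.

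### 4.1 The shape of the feasible sets

For $Y\subset\mathbb R^m$, let $Y^\varepsilon=Y+[-\varepsilon,\varepsilon]^m$ and

$$
S(Y)=\{x\in B^n\mid f(x)\in Y\},\qquad\hat S(Y)=\{u\in B^d\mid\hat f(u)\in Y\}.
$$

These sets include the feasible regions and their intersections with level sets of the objective.

**Theorem 3** *On the event of Thm. 2, the maps $\varphi$ and $\psi$ are continuous. For every $Y\subset\mathbb R^m$ they restrict to maps*

$$
\varphi:S(Y)\to\hat S(Y^\varepsilon),\qquad\psi:\hat S(Y)\to S(Y^\varepsilon).
$$

*The composites $\psi\varphi:S(Y)\to S(Y^{2\varepsilon})$ and $\varphi\psi:\hat S(Y)\to\hat S(Y^{2\varepsilon})$ are homotopic to the inclusions.*

*Proof* We prove the continuity of $\psi$; the proof for $\varphi$ is the same. Continuity at zero follows from $\|\psi(u)\|\le\|u\|$.

Let $u_l\to u\ne0$, and let $x$ be a limit point of the bounded sequence $\psi(u_l)$. Then $x$ is feasible for the program defining $\psi(u)$. By Thm. 2(b), that program has a strictly feasible point $x^\circ$. For $\lambda\in(0,1)$, the point $x_\lambda=(1-\lambda)\psi(u)+\lambda x^\circ$ is also strictly feasible. Hence it is feasible for the program defining $\psi(u_l)$ when $l$ is large, and so $\|x\|\le\|x_\lambda\|$. Letting $\lambda\to0$ and using the uniqueness of the point of least norm gives $x=\psi(u)$.

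The two restrictions follow from the bound for matched points. Now let $x\in S(Y)$ and $u=\varphi(x)$. Both $x$ and $\psi(u)$ are matched with $u$, and the points matched with $u$ form a convex set. Along the segment from $x$ to $\psi(u)$, the map $f$ therefore stays within $\varepsilon$ of $\hat f(u)$, and so within $2\varepsilon$ of $f(x)$. These segments form the required homotopy. The other composite is treated in the same way. □

For example, if two points of $S(Y)$ cannot be joined by a path in $S(Y^{2\varepsilon})$, their images cannot be joined in $\hat S(Y^\varepsilon)$. The converse holds with the two programs exchanged. Deep barriers between local optima are thus neither removed nor created. By the algebraic stability theorem [4], the persistence diagrams of the sublevel sets of $f_1$ on $B^n$ and of $\hat f_1$ on $B^d$ are within bottleneck distance $\varepsilon$, in every homological degree. A different effect of RPs on landscapes, the distortion of features computed from projected sample points, is studied empirically in [13].

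### 4.2 Optimality of the projected dimension

A *restriction method* chooses a matrix $P\in\mathbb R^{d\times n}$ from any distribution that does not depend on the instance. It then sees only $P$ and the polynomials $f_i\circ P^\top$, and may perform any computation on them. Thm. 2 gives such a method for estimating all the numbers $M_i=\max_{B^n}f_i$.

**Theorem 4** *Let $0<\varepsilon\le1/20$, $0<\delta\le1/32$ and $n\ge C_3k^2\varepsilon^{-2}\ln(m/\delta)$. Suppose that, for any $m$ forms of degree $k$ with Frobenius norm at most one, a restriction method estimates all the $M_i$ within $\varepsilon$ with probability at least $1-\delta$. Then*

$$
d\ge\frac{k^2}{72\,\varepsilon^2}\ln\frac m{16\delta}.
$$

*Proof* Let $t=4\varepsilon$. Independently for each $i$, choose $\sigma_i$ uniformly from $\{e^{-t/k},e^{-4t/k}\}$, and let $\xi_i$ be a standard Gaussian vector in $\mathbb R^n$. Set

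$$
a_i=\sigma_i\xi_i/\sqrt n,\qquad f_i(x)=\langle a_i,x\rangle^k.
$$

Then $M_i=\|f_i\|_F=\|a_i\|^k$.

By concentration of $\|\xi_i\|$ and the assumption on $n$, with probability at least $1-\delta$ we have $e^{-t/k}\le\|\xi_i\|/\sqrt n\le e^{t/k}$ for all $i$. On this event, $M_i\in[e^{-2t},1]$ for the first value of $\sigma_i$, and $M_i\le e^{-3t}$ for the second. Since $t\le1/5$, the gap $e^{-2t}(1-e^{-t})$ exceeds $2\varepsilon$. So the method identifies all the $\sigma_i$ with probability at least $1-2\delta$.

Now condition on $P$. The observations are functions of the orthogonal projections of the $a_i$ on the row space of $P$. For each $i$, we must therefore distinguish two centered isotropic Gaussian densities $\pi_0,\pi_1$, in dimension at most $d$, whose standard deviations have ratio $e^{12\varepsilon/k}$. By Cauchy–Schwarz and a Gaussian integral, the least error probability is

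$$
\tfrac12\int\min(\pi_0,\pi_1)\ \ge\ \tfrac14\Big(\int\sqrt{\pi_0\pi_1}\Big)^2\ \ge\ \tfrac14\cosh(12\varepsilon/k)^{-d}\ \ge\ q,
$$

where $q=\frac14e^{-72d\varepsilon^2/k^2}$.

The $m$ tests are independent, so all of them succeed with probability at most $(1-q)^m\le e^{-mq}$. Hence $mq\le-\ln(1-2\delta)\le4\delta$, which rearranges to the claim. □

In this range of parameters, Eq. (10) is thus optimal jointly in $k$, $m$, $\varepsilon$ and $\delta$, up to a universal constant.

### 4.3 Scope of the error bounds

Our errors are additive and are measured in Frobenius norms, like the additive terms of [5]. For the harmonic projection this cannot be avoided. Taking $j=2$ and $\Pi=H$ in Eq. (7) gives $\mathbb E\|\hat Q\|_F^2\ge\|Q\|_F^2$ for $d\ge2$. Hence

$$
\mathbb E\|\hat Q\|_{\rm op}^2\ge\|Q\|_F^2/d,
$$

which is much larger than $\|Q\|_{\rm op}^2$ when $Q$ has many more than $d$ eigenvalues of comparable size.

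Thm. 4 concerns the simultaneous recovery of $m$ values. It does not exclude a smaller dimension for a single program with fixed right-hand sides, or for methods that use more than the restrictions. Finally, retrieval needs the original coefficients and a convex program in $n$ variables. The method is therefore most useful when the difficulty of Eq. (1) comes from nonconvexity.

## 5 Quadratic programs

We return to the QP of [5], with its enclosing ball scaled to radius one. Let $A$ have $m-1$ unit rows. For symmetric matrices $M\in\mathbb R^{n\times n}$ and $M'\in\mathbb R^{d\times d}$, define

$$
\begin{aligned}
V(M,b)&=\max\{x^\top Mx+c^\top x\mid Ax\le b,\ x\in B^n\},\\
\bar V(M',b)&=\max\{u^\top M'u+(Pc)^\top u\mid AP^\top u\le b,\ u\in B^d\}.
\end{aligned}
$$

Unlike [5], we keep the ball constraint in the projected problem.

**Corollary 2** *Let $Q$ be symmetric, let $d\le n$ satisfy Eq. (10) with $k=2$, and let $E=\varepsilon(\|Q\|_F+\|c\|)$. With probability at least $1-\delta$, for all $b$ and all $\mu\in\mathbb R$,*

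$$
V(Q+\mu I,b-\varepsilon)-E\ \le\ \bar V(\hat Q+\mu I,b)\ \le\ V(Q+\mu I,b+\varepsilon)+E.
$$

*Proof* Apply Thm. 2 to the normalized objective and the rows of $A$. Argue as in Cor. 1, using the points supplied by Thm. 2(b). These have equal norms, so the terms $\mu\|x\|^2$ and $\mu\|u\|^2$ agree. □

### 5.1 Shifting the quadratic term

Take $\mu=\operatorname{tr}\bar Q/d$, so that $\hat Q+\mu I=\bar Q$. Cor. 2 then shows that the uncorrected projection approximates the QP with matrix $Q+\mu I$, where $\mathbb E\mu=\operatorname{tr}Q/d$. For $Q=-I$, the shift multiplies the curvature by about $1+n/d$.

To remove this bias, let $\tau=\operatorname{tr}Q/n$ and $Q_0=Q-\tau I$. Apply Cor. 2 to $Q_0$, with $\mu=\tau$. The projected matrix $\hat Q_0+\tau I$ then approximates the original QP, with constraint tolerance $\varepsilon$ and objective error $\varepsilon(\|Q_0\|_F+\|c\|)$. The scalar part of $Q$ contributes no error.

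### 5.2 Rescaling the quadratic term

We can now address the question in [5, Sect. 5.9] about the matrix $\frac dn\bar Q$.

**Proposition 1** *Under the assumptions of Cor. 2, let $E'=\varepsilon\|c\|+C_4\sqrt{d/n}\,\|Q\|_{\rm op}$. With probability at least $1-\delta-2e^{-d}$, for all $b$,*

$$
V(\tau I,b-\varepsilon)-E'\ \le\ \bar V(\tfrac dn\bar Q,b)\ \le\ V(\tau I,b+\varepsilon)+E'.
$$

*Proof* By [7, Lemma 3.1], there is a universal constant $c_0>0$ such that

$$
\mathrm{Prob}\Big[\big\|\bar Q-\tfrac{\operatorname{tr}Q}dI\big\|_{\rm op}\ge t\Big]\le2\cdot9^d\exp\Big(-c_0\min\Big\{\frac{d^2t^2}{\|Q\|_F^2},\frac{dt}{\|Q\|_{\rm op}}\Big\}\Big).
$$

We may assume $Q\neq0$. Take $t=C_4\sqrt{n/d}\,\|Q\|_{\rm op}$, and use $\|Q\|_F\le\sqrt n\|Q\|_{\rm op}$ and $d\le n$. For $C_4$ large enough, with probability at least $1-2e^{-d}$,

$$
\big\|\tfrac dn\bar Q-\tau I\big\|_{\rm op}\le C_4\sqrt{d/n}\,\|Q\|_{\rm op}.
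$$

Now apply Cor. 2 to the zero matrix, with $\mu=\tau$. □

For $d\ll n$, the rescaled problem thus retains essentially only the mean eigenvalue of $Q$. It approximates the original QP when $\|Q-\tau I\|_{\rm op}$ is small. The families `random`, `pairs` and `cuberot` of [5] have this property, since their construction gives $\|Q+I\|_F\le n^{-1/2}$. For `cuberot`, however, the half-side of the cube is $n^{-1/2}$ times the radius, which is far below the constraint tolerance. This is consistent with the experiments of [5], where rescaling clearly helped the first two families and not the third.

The rescaling fails in general. For $Q=e_1e_1^\top$, $c=0$ and no linear constraints, the true optimum is $1$. The rescaled optimum is $\frac dn\|Pe_1\|^2$, whose mean is $d/n$.

## 6 Conclusion

A Gaussian RP of the variables acts on a smooth program as a Gaussian smoothing. For polynomial programs over a ball, taking harmonic parts removes this bias. A dimension of order $k^2\varepsilon^{-2}\ln(2m/\delta)$ then preserves values, solutions and the shape of the feasible sets, up to an additive Frobenius-norm tolerance. In the range of Thm. 4, no restriction method recovers the joint range with a dimension of smaller order. Our results are theoretical: we have not optimized the constants or run computational experiments. Lemma 1 depends on Gaussianity, and we do not know whether the sparse RPs of [5] achieve the same dependence on the degree.
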